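# The Oracle Complexity of Weak Minty $(L_0,L_1)$-Lipschitz Root-finding Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Choudhury and Loizou (2025) proved that the extragradient method (EG) solves weak Minty problems under the $\alpha$-symmetric $(L_0,L_1)$-Lipschitz condition, provided it starts near a solution. We show that no algorithm can remove this restriction without paying exponentially in the dimension $d$, and we determine the complexity on both sides of the transition. For $\alpha=1$ and weak Minty parameter $\rho$, the critical initial distance is $(\log\frac1{\rho L_0}+O(1))/L_1$. Below it, a multi-step EG finds an $\varepsilon$-root from distance $R$ with $O((L_0R/\varepsilon+L_1R)^2)$ queries, which is optimal. Above it, the complexity grows like $\big((1+o(1))L_1R/\log\frac1{\rho L_0}\big)^d$, where $o(1)$ refers to $\rho L_0\to0$. This holds even for min-max problems with a unique equilibrium, so restarting EG from every point of a covering is essentially the best one can do. We also locate the transition for every $\alpha\in(0,1)$, and determine the base of the exponential up to a factor depending only on $\alpha$. Finally, we prove that minimization problems have no such transition.

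## 1 Introduction

Adversarial training, multi-agent learning and robust optimization lead to min-max problems $\min_{w_1}\max_{w_2}\mathcal L(w_1,w_2)$ that are rarely convex-concave. With $F=(\nabla_{w_1}\mathcal L,-\nabla_{w_2}\mathcal L)$, their stationary points solve the root-finding problem
$$\text{find }x_*\in\mathbb R^d\text{ with }F(x_*)=0. \tag{1}$$
The standard algorithm for (1) is EG (Korpelevich, 1976), whose classical analysis needs $F$ to be Lipschitz and monotone. This work studies what can be computed when both assumptions are relaxed.

**Beyond Lipschitz Operators.** Following Zhang et al. (2020), Chen et al. (2023) and Vankov et al. (2024), we let the Lipschitz constant grow with $\|F\|$. Fix $L_0,L_1>0$ and $\alpha\in(0,1]$, and write
$$\ell(s)=L_0+L_1s^\alpha .$$

**Assumption 1.1.** $F$ is continuous and $\alpha$-symmetric $(L_0,L_1)$-Lipschitz:
$$\|F(x)-F(y)\|\le \ell\Big(\max_{z\in[x,y]}\|F(z)\|\Big)\|x-y\|\qquad\forall x,y\in\mathbb R^d.$$

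For monotone operators this relaxation is inexpensive. When $\alpha=1$ and the initial distance to a root is $R$, finding $x$ with $\|F(x)\|\le\varepsilon\le L_0R$ takes order $L_0R/\varepsilon+(L_1R)^{6/5}$ queries, up to logarithms (Rudomanov et al., 2026).

**Beyond Monotone Operators.** We replace monotonicity by the weak Minty condition of Diakonikolas et al. (2021).

**Assumption 1.2.** For given $\rho\ge0$, $R>0$ and $x_0$, the operator has a root $x_*$ with $\|x_0-x_*\|\le R$ and
$$\langle F(x),x-x_*\rangle\ge-\rho\|F(x)\|^2\qquad\forall x\in\mathbb R^d. \tag{2}$$

For $L$-Lipschitz operators this relaxation is also inexpensive. If $\rho L<1$, dimension-free rates hold from every starting point (Alacaoglu et al., 2024).

Choudhury and Loizou (2025, Theorems 3.8 and 3.9) were the first to combine the two assumptions, and their guarantee is local. For $\alpha=1$ it requires
$$\rho L_0\big(1+L_1Re^{L_1R}\big)<\nu/4\approx0.14,\qquad \nu e^\nu=1,$$
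and its iteration bound is at least of order $L_0^2(1+L_1Re^{L_1R})^2R^2/\varepsilon^2$. For monotone operators they remove the same exponential factor by a finer analysis. This raises our main question: *is locality a weakness of EG and its analysis, or a property of the problem?*

**Oracle Complexity.** An algorithm knows all the parameters and queries $F$ at arbitrary points, adaptively and possibly at random. Let $\mathcal Q_d(\varepsilon)$ be the least $N$ for which some algorithm has the following guarantee. On every $F:\mathbb R^d\to\mathbb R^d$ satisfying Assumptions 1.1 and 1.2, with probability at least $2/3$, one of its first $N$ queries satisfies $\|F(x)\|\le\varepsilon$. Throughout, $d\ge2$.

### 1.1 Main Contributions

- **Locality is unavoidable.** Let $L(R)$ be the largest Lipschitz constant that Assumption 1.1 allows within distance $R$ of a root. The complexity is dimension-free if $\rho L(R)\le1/2$. It is exponential in $d$ once $\rho L(R)$ exceeds an absolute constant (Corollary 3.2, Theorem 4.2).

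- **Optimal rate below the transition.** A multi-step EG removes the exponential factor from the known rate and has a positive convergence radius whenever $\rho L_0<1$ (Theorem 3.1). We prove a matching lower bound (Theorem 4.1).

- **Complexity above the transition.** For $\alpha=1$ we determine the base of the exponential asymptotically, using explicit min-max problems (Theorem 4.4). For $\alpha<1$ the base grows like $R^\alpha$ (Theorem 4.5).

- **Games are harder than minimization.** If $F$ is a gradient and $\rho L_0<1$, the complexity is dimension-free from every starting point (Theorem 3.3).

**Table 1.** Query bounds for small $\varepsilon$. The last two rows omit polynomial factors. The quantities $\vartheta,R_\pm,\kappa$ are defined in Section 4, and $R_+/R_-\to1$ as $\rho L_0\to0$.

| $\alpha$ | Regime | Lower bound | Upper bound |
|---|---|---|---|
| $(0,1]$ | $\rho L(R)\le1/2$ | $\Omega(\ell(\varepsilon)^2R^2/\varepsilon^2)$ for large $d$ | $O(\ell(\varepsilon)^2R^2/\varepsilon^2)$ |
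| $(0,1]$ | $\rho L(R)\ge C$ | $e^{c\vartheta d}/10$ | – |
| $1$ | $\rho L_0<1/e$, $R\ge R_-$ | $(R/R_+)^{d-1}$ | $(R/R_-)^d$ |
| $(0,1)$ | $\rho L_0<1$ | $((1-\alpha)\kappa/240)^{d-1}$ | $(65(1+\kappa))^d$ |

## 2 On the Growth of $(L_0,L_1)$-Lipschitz Operators

Our results are stated through four increasing functions:
$$\Lambda(g)=\int_0^g\frac{ds}{\ell(s)},\qquad \phi=\Lambda^{-1},\qquad L(r)=\ell(\phi(r))=\phi'(r),\qquad b(r)=\frac{\phi(r)}{L(r)}.$$

**Proposition 2.1.** Suppose Assumption 1.1 holds.

1. The function $\Lambda(\|F(x)\|)$ is $1$-Lipschitz. In particular, $\|F(x)\|\le\phi(\|x-x_*\|)$ for every root $x_*$.
2. The operator $F(x)/\ell(\|F(x)\|)$ is $1$-Lipschitz.
3. If $\|F(x)\|\le s$ and $\|y-x\|\le s/(2\ell(s))$, then $\|F(y)-F(x)\|\le2\ell(s)\|y-x\|$.

Thus, within distance $r$ of a root, $F$ has norm at most $\phi(r)$ and is $L(r)$-Lipschitz. The operator $\phi(\|x\|)x/\|x\|$ attains both bounds.

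**Example 1.** For $\alpha=1$ we have $\phi(r)=\frac{L_0}{L_1}(e^{L_1r}-1)$ and $L(r)=L_0e^{L_1r}$.

**Example 2.** For $\alpha<1$, Lemma B.1 gives $(1-\alpha)rL(r)\le\phi(r)\le rL(r)$. Hence $L(r)$ has order $L_0+(L_1r^\alpha)^{1/(1-\alpha)}$, with constants depending only on $\alpha$.

## 3 Convergence Analysis

This section gives the dimension-free guarantees. All proofs are in the supplementary material.

### 3.1 Local Convergence Guarantees for Weak Minty Operators

We use a step size of the form proposed by Choudhury and Loizou (2025), but repeat the extrapolation and recompute the step size each time. For $\delta\in(0,1]$, set
$$\gamma(x)=\frac{1-\delta/4}{L_0+L_1\|F(x)\|^\alpha},\qquad m=\Big\lceil\frac4\delta\log\frac{16}\delta\Big\rceil .$$
Starting from $\hat x_k^0=x_k$, compute
$$\hat x_k^{j+1}=x_k-\gamma(\hat x_k^j)F(\hat x_k^j)\quad(0\le j<m),\qquad \hat x_k=\hat x_k^m,\qquad x_{k+1}=x_k-\tfrac\delta4\gamma(\hat x_k)F(\hat x_k). \tag{3}$$
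This is the relaxed approximate proximal point scheme of Pethick et al. (2023), applied to the operator $\gamma F$. That operator need not be weak Minty, and our analysis shows that the updates take place where it behaves as if it were.

**Theorem 3.1.** Suppose Assumptions 1.1 and 1.2 hold and some $r>0$ satisfies
$$\rho L(r)\le1-\delta,\qquad R^2<r^2-\rho^2\phi(r)^2. \tag{4}$$
Then the iterates of (3) satisfy
$$\sum_{k\ge0}\frac{\|F(\hat x_k)\|^2}{\ell(\|F(\hat x_k)\|)^2}\le\frac{29R^2}{\delta^2}.$$
In particular, $\|F(\hat x_k)\|\le\varepsilon$ for some $k\le29\,\ell(\varepsilon)^2R^2/(\delta\varepsilon)^2$.

The rate involves only $\ell(\varepsilon)$, which can be exponentially smaller than $L(R)$. The next statement makes condition (4) explicit.

**Corollary 3.2.** If $\rho L(R)\le1/2$, then (4) holds with $\delta=1/3$, and
$$\sup_d\mathcal Q_d(\varepsilon)=O\big(1+\ell(\varepsilon)^2R^2/\varepsilon^2\big).$$
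More generally, if $0<\rho L_0<1$ and $\bar r$ solves $\rho L(\bar r)=1$, then (4) holds for some $\delta>0$ whenever $R$ is below the positive radius $\sqrt{\bar r^2-b(\bar r)^2}$.

### 3.2 Global Convergence Guarantees for Gradient Operators

For minimization, no restriction on $R$ is needed.

**Theorem 3.3.** Suppose $F=\nabla f$ satisfies Assumptions 1.1 and 1.2 with $0<\rho L_0<1$. Then $x_*$ is a global minimizer of $f$. Gradient descent with step size $1/(2\ell(\|F(x_k)\|))$ reaches $\|F(x_k)\|\le\varepsilon$ for some $k\le4R\,\phi(R)\,\ell(\varepsilon)/\varepsilon^2$.

The function $f$ is not assumed to be bounded below. This follows from (2) by a mountain pass argument.

## 4 Complexity Analysis

We first show that Theorem 3.1 has the optimal rate. We then locate the transition and determine the complexity beyond it. The letters $c,C$ denote positive absolute constants.

### 4.1 Optimality of the Local Rate

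**Theorem 4.1.** Let $\rho\ge0$ and $0<\varepsilon\le\phi(R/4)/2$. For all sufficiently large $d$,
$$\mathcal Q_d(\varepsilon)\ge c\,\ell(\varepsilon)^2R^2/\varepsilon^2 .$$

Some restriction on $\varepsilon$ is necessary, since $x_0$ is already a solution when $\varepsilon\ge\phi(R)$. For $\alpha=1$, $\rho L(R)\le1/2$ and $\varepsilon$ as in the theorem, we obtain
$$\sup_d\mathcal Q_d(\varepsilon)=\Theta\big((L_0R/\varepsilon+L_1R)^2\big).$$
The optimal exponent of $L_1R$ is therefore $2$, compared with $6/5$ for monotone operators.

### 4.2 The Critical Radius

Put $\vartheta=b(R)/R$. We have $\vartheta\ge1/(1+L_1R)$ for $\alpha=1$, and $\vartheta\ge1-\alpha$ for $\alpha<1$.

**Theorem 4.2.** If $\rho L(R)\ge C$ and $\varepsilon\le c\,\phi(R)$, then
$$\mathcal Q_d(\varepsilon)\ge\tfrac1{10}\,e^{c\vartheta d}.$$

Let $R_{\rm crit}$ be the supremum of the radii $R$ for which $\sup_d\mathcal Q_d(\varepsilon)<\infty$ for every $\varepsilon>0$. Corollary 3.2 and Theorem 4.2 immediately give the following answer to our main question.

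**Corollary 4.3.** If $0<\rho L_0<1/2$, then $R_{\rm crit}$ is finite and $1/2\le\rho L(R_{\rm crit})\le C$. For $\alpha=1$,
$$R_{\rm crit}=\frac1{L_1}\Big(\log\frac1{\rho L_0}+O(1)\Big).$$

Equivalently, for $\alpha=1$ the largest $\rho$ that permits a dimension-free guarantee has order $e^{-L_1R}/L_0$. The exponential factor of Choudhury and Loizou can thus be removed from their rate, but no algorithm can remove it from their condition on $\rho$.

### 4.3 Complexity Beyond the Critical Radius

We begin with $\alpha=1$. Define
$$\lambda=\log\frac1{\rho L_0},\qquad R_-=\frac{\lambda-1}{L_1},\qquad R_+=\frac{\lambda+3\log(1+\lambda)+19}{L_1}.$$

**Theorem 4.4.** Let $\alpha=1$, $0<\rho L_0<1$ and $\varepsilon\le1/(\rho L_1)$. Then
$$\mathcal Q_d(\varepsilon)\ge\tfrac12\,(R/R_+)^{d-1}.$$
This bound holds already for min-max problems whose only stationary point is a global saddle point, near which $\mathcal L$ is strongly convex-strongly concave. It remains valid if each query reveals $\mathcal L$ and all its derivatives at the queried point.

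Conversely, if $\lambda>1$, $R\ge R_-$ and $d\ge9$, a deterministic algorithm gives
$$\mathcal Q_d(\varepsilon)\le C\,d^{5/2}\,(R/R_-)^d\,\big(1+\ell(\varepsilon)^2R_-^2/\varepsilon^2\big).$$

In this regime, every limit point of $\mathcal Q_d(\varepsilon)^{1/d}$ lies in $[R/R_+,R/R_-]$, and the ratio of the endpoints tends to $1$ as $\rho L_0\to0$. The upper bound simply restarts (3) from each center of a covering. Searching exhaustively for the region of local convergence is therefore essentially optimal.

For $\alpha<1$, a search on several scales does better than a covering.

**Theorem 4.5.** Let $\alpha\in(0,1)$, $0<\rho L_0<1$ and $\varepsilon\le R/\rho$. Put $\kappa=\rho\,\ell(R/\rho)=\rho L_0+\rho^{1-\alpha}L_1R^\alpha$. Then
$$\frac12\Big(\frac{(1-\alpha)\kappa}{240}\Big)^{d-1}\le\mathcal Q_d(\varepsilon)\le10\,\big(65(1+\kappa)\big)^d\Big(\frac R{\rho\varepsilon}\Big)^2\Big(3+\log_2\frac R{\rho\varepsilon}\Big).$$

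For every $\alpha\in(0,1]$, the base of the exponential thus grows like $R^\alpha$ and does not deteriorate as $\varepsilon\to0$.

## 5 Conclusion

Generalized Lipschitz continuity and the weak Minty condition each allow dimension-free guarantees from any starting point. Together they do so only up to a finite radius. We located this radius and gave matching bounds on both sides of it, to the precision shown in Table 1.

Our analysis has three limitations. The constant $C$ in Theorem 4.2 is very large, and the exact value of $\rho L(R_{\rm crit})$ remains open. Only Theorem 4.4 uses min-max instances, while the other lower bounds use general operators. Finally, we do not know whether the factor $\phi(R)$ in Theorem 3.3 is necessary.

# Supplementary Material

Section A reviews related work and Section B collects the lemmas. Sections C and D prove the results of Sections 3 and 4.

We write $[t]_0^1=\min\{1,\max\{0,t\}\}$, and $P$ is the projection onto the closed unit ball. In the lower bound constructions, $x_0=0$, $r=\|x-x_*\|$ and $\mathbf n=(x-x_*)/r$. Bounds on derivatives are meant almost everywhere.

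## A Further Related Work

**Generalized Lipschitz Operators.** Recent work under Assumption 1.1 treats constraints and single-call methods (Greenberg and Loizou, 2026), Polyak-type step sizes (Yoon et al., 2026) and parameter-free methods (Chu et al., 2026). The closest lower bound is that of Rudomanov et al. (2026), which concerns monotone operators and is dimension-free.

**Weak Minty Problems.** For Lipschitz operators, the admissible range of $\rho L$ grew from $1/8$ (Diakonikolas et al., 2021) to $1/2$ (Pethick et al., 2022), about $0.63$ (Fan et al., 2024) and $1$ (Alacaoglu et al., 2024). As in the last of these works, our upper bounds take short steps along approximate resolvents. The relative error test follows Solodov and Svaiter (1999).

**Lower Bounds.** Bernasconi et al. (2026) prove exponential lower bounds for general constrained min-max problems, without condition (2). Under the exact Minty condition, Anagnostides et al. (2025) give a polynomial-time algorithm for variational inequalities.

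We use three known devices. Hiding a small region goes back to Nemirovski and Yudin (1983). Theorem 4.1 uses a randomly rotated chain, as in Carmon et al. (2020). Theorem 4.2 uses a version of the path construction of Hirsch et al. (1989); see Rubinstein (2016) for the Euclidean case and Lin and Sternfeld (1985) for an infinite-dimensional relative. What is new is making these devices compatible with (2) on the whole space, at the smallest possible radius.

## B Technical Lemmas

**Lemma B.1.**

1. We have $s\ell'(s)\le\ell(s)$ and $\ell(2s)\le2\ell(s)$, and $s/\ell(s)$ is increasing.
2. For $g>0$ we have $g/\ell(g)<\Lambda(g)$, so $b(r)<r$. If $\alpha<1$, then $\Lambda(g)\le g/((1-\alpha)\ell(g))$.
3. For $r>0$ and $t\ge0$, $\ \phi(r+tb(r))\le e^t\phi(r)$ and $L(r+tb(r))\le e^tL(r)$.

*Proof.* Part 1 is immediate. For part 2, use $(s/g)^\alpha\ell(g)\le\ell(s)<\ell(g)$ on $(0,g)$. For part 3, on $[r,\infty)$ we have
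$$(\log L)'=\ell'(\phi)\le\ell(\phi)/\phi=(\log\phi)'\le1/b(r).\qquad\square$$

The next lemma is the almost-everywhere form of Theorem 2.1 of Choudhury and Loizou (2025).

**Lemma B.2.** Assumption 1.1 holds if and only if $F$ is locally Lipschitz and $\|DF\|\le\ell(\|F\|)$.

*Proof.* Assumption 1.1 implies local Lipschitz continuity, and letting $y\to x$ gives the bound. Conversely, on an open convex neighborhood of $[x,y]$, the Lipschitz constant of $F$ is the essential supremum of $\|DF\|$. Shrink the neighborhood to $[x,y]$. $\square$

*Proof of Proposition 2.1.* Part 1 follows from Lemma B.2 and $\Lambda'=1/\ell$.

For part 2, the map $v\mapsto v/\ell(\|v\|)$ is $C^1$. At $\|v\|=s$ its Jacobian is symmetric, with eigenvalues $1/\ell(s)$ and $(1-s\ell'(s)/\ell(s))/\ell(s)$. Both lie in $[0,1/\ell(s)]$, so the chain rule gives the claim.

For part 3, we have $\Lambda(2s)-\Lambda(s)\ge s/(2\ell(s))$. By part 1, $\|F\|\le2s$ on $[x,y]$, and Assumption 1.1 applies. $\square$

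**Lemma B.3.** Suppose Assumptions 1.1 and 1.2 hold with $0<\rho L_0<1$. There is $r_1\in(0,R]$ such that $F(x)\ne-\nu(x-x_*)$ whenever $\nu>0$ and $0<\|x-x_*\|\le r_1$.

*Proof.* By (2), equality would force $\nu\ge1/\rho$. Since $\phi'(0)=L_0<1/\rho$, we have $\|F(x)\|<\|x-x_*\|/\rho$ for $x\ne x_*$ close to $x_*$. $\square$

The following lemma attaches a root to a given direction field $v$.

**Lemma B.4.** Let $g>0$, $A\ge1$, $h=9Ag/\ell(g)$ and $0\le\tau\le\min\{h,\rho g/2\}$. Suppose $v:\mathbb R^d\to\mathbb R^d$ is $(A/h)$-Lipschitz, $\|v\|\le1$, and
$$\langle v(x),x-x_*\rangle\ge-\tau\|v(x)\|\qquad\forall x.$$
Then some operator $F$ with root $x_*$ satisfies Assumption 1.1 and (2), and
$$F(x)=g\,v(x)\quad\text{whenever }\|v(x)\|=1\text{ and }r\ge\Lambda(g)+3h.$$

*Proof.* Put $\psi(r)=\min\{\phi(r),g\}$, $F(x_*)=0$, and for $x\neq x_*$,
$$z=\Big[\frac{r-\Lambda(g)-2h}{h}\Big]_0^1v,\qquad V=z+(1-\|z\|)\mathbf n,\qquad F=\psi(r)\frac V{\|V\|}.$$
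The last claim of the lemma is clear from this definition.

For $r\le\Lambda(g)+2h$ we have $F=\psi(r)\mathbf n$, so (2) holds. The Jacobian is symmetric with eigenvalues $\psi'$ and $\psi/r$, and
$$0\le\psi'\le\ell(\psi),\qquad \psi/r\le\psi/\Lambda(\psi)\le\ell(\psi). \tag{5}$$

For $r\ge\Lambda(g)+2h$, put $p=\|z\|$. Then $\langle z,\mathbf n\rangle\ge-p\tau/r\ge-p/2$, so
$$\|V\|^2\ge p^2+(1-p)^2-p(1-p)\ge1/4.$$
Moreover, $\|DV\|\le2(A+1)/h+1/(2h)\le4.5A/h$. Hence $\|DF\|\le9Ag/h=\ell(\|F\|)$. Finally, $\langle V,x-x_*\rangle\ge-\tau$ gives $\langle F,x-x_*\rangle\ge-2g\tau\ge-\rho\|F\|^2$. Lemma B.2 completes the proof. $\square$

All lower bounds use the following coupling. Given random maps $F_1,\dots,F_N$, the *surrogate run* of an algorithm answers its $k$th query $q_k$ with $F_k(q_k)$.

**Lemma B.5.** Let $F,F_1,\dots,F_N$ be random maps. Suppose that for every deterministic algorithm the following event has probability at least $1/2$: the operator $F$ satisfies Assumptions 1.1 and 1.2, and in the surrogate run $F(q_k)=F_k(q_k)$ and $\|F(q_k)\|>\varepsilon$ for all $k\le N$. Then $\mathcal Q_d(\varepsilon)>N$.

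*Proof.* On this event, the run on $F$ equals the surrogate run by induction, and it fails. Averaging over random seeds gives the same conclusion for randomized algorithms. This is impossible if the failure probability is at most $1/3$ on every admissible $F$. $\square$

## C Convergence Analysis

### C.1 Proof of Theorem 3.1

Let $H=\gamma F$ and $\theta=1-\delta/4$. By Proposition 2.1, $H$ is $\theta$-Lipschitz. Assume inductively that $\|x_k-x_*\|\le R$.

**Locating the implicit step.** For $s\in[0,1]$, the equation $y_s=x_k-sH(y_s)$ has a unique solution, which depends continuously on $s$, by the contraction principle. With $t=s\gamma(y_s)$, condition (2) gives
$$R^2\ge\|y_s-x_*+tF(y_s)\|^2\ge\|y_s-x_*\|^2+(t^2-2t\rho)\|F(y_s)\|^2\ge\|y_s-x_*\|^2-\rho^2\|F(y_s)\|^2 .$$
If $\|y_s-x_*\|=r$, the right side is at least $r^2-\rho^2\phi(r)^2>R^2$, a contradiction. Since $\|y_0-x_*\|\le R<r$, continuity gives $\|y_1-x_*\|<r$. Consequently $\|H(y_1)\|\le b(r)$.

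**Approximating it.** We have $\|x_k-y_1\|=\|H(y_1)\|$ and $\theta^m\le\delta/16$, so
$$\|\hat x_k-y_1\|\le\tfrac\delta{16}\|H(y_1)\|. \tag{6}$$
Thus $\|\hat x_k-x_*\|\le r+\frac\delta{16}b(r)$, and Lemma B.1 gives $\ell(\|F(\hat x_k)\|)\le e^{\delta/16}L(r)$. Therefore
$$\frac\rho{\gamma(\hat x_k)}\le\frac{(1-\delta)(1+\delta/8)}{1-\delta/4}\le1-\frac\delta2 .$$
Write $H_k=H(\hat x_k)$ and $e=\hat x_k+H_k-x_k=(\hat x_k-y_1)+(H_k-H(y_1))$. By (6), $\|e\|\le\frac\delta8\|H(y_1)\|$ and $\|H_k\|\ge\frac{15}{16}\|H(y_1)\|$. Hence $\|e\|\le\frac\delta4\|H_k\|$.

**Descent.** Applying (2) at $\hat x_k$,
$$\langle H_k,x_k-x_*\rangle=\langle H_k,\hat x_k-x_*\rangle+\|H_k\|^2-\langle H_k,e\rangle\ge\Big(1-\frac{\rho}{\gamma(\hat x_k)}-\frac\delta4\Big)\|H_k\|^2\ge\frac\delta4\|H_k\|^2 .$$
It follows that
$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\tfrac{\delta^2}{16}\|H_k\|^2,$$
which closes the induction. Summing and using $16/\theta^2\le29$ proves the first claim. The second follows because $s/\ell(s)$ is increasing. $\square$

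### C.2 Proof of Corollary 3.2

Take $r=R+b(R)/4$. By Lemma B.1, $\rho L(r)\le e^{1/4}/2<2/3$, and
$$\rho^2\phi(r)^2\le\tfrac{e^{1/2}}4b(R)^2<\tfrac12Rb(R)<r^2-R^2 .$$
So (4) holds with $\delta=1/3$, and each iteration uses $m+1=O(1)$ queries.

For the second claim, $\rho\phi(\bar r)=b(\bar r)<\bar r$. By continuity, (4) holds for $r$ slightly below $\bar r$ with $\delta=1-\rho L(r)$. $\square$

### C.3 Proof of Theorem 3.3

Assume $x_*=0$ and $f(0)=0$. For $0<\nu\le1/(2\rho)$, let $f_\nu=f+\frac\nu2\|x\|^2$. Condition (2) is equivalent to $\|F(x)+x/(2\rho)\|\ge\|x\|/(2\rho)$. The triangle inequality then gives
$$\|\nabla f_\nu(x)\|\ge\nu\|x\|.$$
So $0$ is the only critical point of $f_\nu$. Also, every sequence along which $\nabla f_\nu\to0$ converges, so the Palais–Smale condition holds.

Take $r_1$ from Lemma B.3. A nonzero minimizer of $f_\nu$ on $\{\|x\|\le r_1\}$ would satisfy $F(x)=-\nu'x$ with $\nu'\ge\nu$, which that lemma excludes. Hence $f_\nu(x)>0$ for $0<\|x\|\le r_1$.

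We use the mountain pass theorem (Ambrosetti and Rabinowitz, 1973). It states that a $C^1$ function satisfying the Palais–Smale condition has a positive critical value if it vanishes at $0$, has a positive minimum on a sphere around $0$, and is nonpositive somewhere outside that sphere. Since $f_\nu$ has no positive critical value, $f_\nu\ge0$ everywhere. Letting $\nu\to0$ gives $f\ge0$.

Put $s=\|F(x_k)\|$. Proposition 2.1(3) gives
$$f(x_{k+1})\le f(x_k)-\frac{s^2}{2\ell(s)}+\ell(s)\Big(\frac s{2\ell(s)}\Big)^2=f(x_k)-\frac{s^2}{4\ell(s)} .$$
The function $s^2/\ell(s)$ is increasing and $f(x_0)\le R\phi(R)$, which proves the bound. $\square$

## D Complexity Analysis

### D.1 Proof of Theorem 4.1

Set $g=2\varepsilon$, $A=3$ and $h=27g/\ell(g)\le54\varepsilon/\ell(\varepsilon)$. Note that $\Lambda(g)\le R/4$. It suffices to prove $\mathcal Q_d(\varepsilon)\ge cR^2/h^2$, which is trivial if $h>R/100$. So assume $h\le R/100$, and put $T=\lfloor R^2/(9h^2)\rfloor\ge R^2/(10h^2)$.

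**The operator.** Draw a uniformly random orthonormal family $e_1,\dots,e_T$, and set $x_*=3h\sum_je_j$. Then $\|x_*\|\le R$. With $\xi_0=2$ and $\xi_j=\langle x,e_j\rangle/h$, define
$$a_j=\max\{0,\min\{\xi_{j-1}-1,\,3-\xi_j\}\},\qquad u=-P\Big(\sum_{j=1}^Ta_je_j\Big).$$
The field $u$ is $(\sqrt2/h)$-Lipschitz. Since $a_j(3-\xi_j)\ge0$, it satisfies $\langle u,x-x_*\rangle\ge0$. If $\xi_j\le2$ for some $j\ge1$, the first such index has $a_j\ge1$, so $\|u\|=1$.

To make distant queries uninformative, put
$$\zeta=\big[\|x\|/R-2\big]_0^1,\qquad v=P\big(2(1-\zeta)u+2\zeta x/\|x\|\big).$$
Then $\langle v,x-x_*\rangle\ge0$, and $v$ has Lipschitz constant at most $2\sqrt2/h+5/R\le3/h$.

For $\|x\|\ge2R$ we have $\langle u,x\rangle\ge\langle u,x_*\rangle\ge-\|x\|/2$. A convex combination of two unit vectors with inner product at least $-1/2$ has norm at least $1/2$. Hence $\|v\|=1$ wherever $\|u\|=1$. Let $F$ be given by Lemma B.4 with $\tau=0$.

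**The queries.** Let $N=\lfloor T/2\rfloor$ and $F_k=gv_k$, where $v_k$ is defined like $v$ using only $a_1,\dots,a_k$. In the surrogate run, $q_k$ depends only on $e_1,\dots,e_{k-1}$. Conditionally on these vectors, if $\|q_k\|\le3R$ and $i\ge k$, then
$$\mathbb E\,\xi_i(q_k)^2\le\frac{9R^2}{h^2(d-T)}.$$
For large $d$, Markov's inequality and a union bound show that with probability at least $1/2$, all these coordinates are at most $1$.

On this event, a query with $\|q_k\|\le3R$ has $a_j=0$ for $j>k$ and $\|v(q_k)\|=1$. It also satisfies
$$\|q_k-x_*\|\ge2h\sqrt{T/2}\ge0.44R\ge\Lambda(g)+3h .$$
So $F(q_k)=F_k(q_k)$. If $\|q_k\|>3R$, both values equal $gq_k/\|q_k\|$. In either case the norm is $g>\varepsilon$, and Lemma B.5 applies. $\square$

### D.2 Proof of Theorem 4.2

Write $x=(y,w)\in\mathbb R^{d_1}\times\mathbb R^{d-d_1}$ with $d_1=\lfloor d/2\rfloor$. The root will be $x_*=(0,w_*)$. To learn anything about $w_*$, an algorithm must either guess a point near $x_*$ or follow an exponentially long path in the variable $y$.

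**Step 1: the path.** Let $p_1,\dots,p_T\in\mathbb R^{d_1}$ be unit vectors with
$$|\langle p_i,p_j\rangle|\le1/10\qquad(i\ne j). \tag{7}$$
Set $p_j=0$ for $j\le0$ and $p_j=p_T$ for $j>T$. Let $\Gamma:\mathbb R\to\mathbb R^{d_1}$ interpolate linearly between the values $\Gamma(j)=p_j$. It is $2$-Lipschitz, and its image is the union of the segments $S_j=[p_{j-1},p_j]$, $1\le j\le T$.

For $2\le j\le T$, let $C_j$ be the convex hull of the points $p_i$ with $0\le i\le T$ and $i\notin\{j-1,j\}$. The vector $p_{j-1}+p_j$ has norm less than $1.5$. Its inner product is at least $0.9$ with points of $S_j$, and at most $0.2$ with points of $C_j$. Hence
$$\operatorname{dist}(S_j,C_j)>0.45. \tag{8}$$
In particular, nonconsecutive segments are more than $0.45$ apart.

**Step 2: a map with no approximate fixed point before the end of the path.** Put $\eta=1/20$ and
$$\Delta(y)=\min_j\operatorname{dist}(y,S_j),\qquad a_j(y)=\max\{0,4\eta-\operatorname{dist}(y,S_j)\},\qquad s(y)=\frac{\sum_jj\,a_j(y)}{\sum_ja_j(y)},$$
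where $s$ is defined on $\{\Delta<4\eta\}$. By (8), near any point at most two of the $a_j$ are nonzero, and they are consecutive. Where $\Delta\le3\eta$, their sum is at least $\eta$. So on that set $\|Ds\|\le1/\eta$, and $|s-j|<1$ for a nearest segment $S_j$. Define
$$B(y)=\big[3-\Delta/\eta\big]_0^1\;\Gamma\Big(s+2-5\big[\Delta/\eta-1\big]_0^1\Big),$$
with $B=0$ where $\Delta\ge3\eta$. Then $\|B\|\le1$, and $B$ is Lipschitz with constant $20+2(20+100)=260$.

We claim that
$$\|y-B(y)\|\ge\eta\quad\text{unless }\operatorname{dist}(y,S_{T-1}\cup S_T)\le\eta. \tag{9}$$
Let $S_j$ be a nearest segment. There are three cases.

- If $\Delta\le\eta$, we may assume $j\le T-2$. Then $B=\Gamma(s+2)$ lies on a segment $S_i$ with $i\ge j+2$, and (8) applies.
- If $\eta\le\Delta\le2\eta$ or $\Delta\ge3\eta$, then $B$ lies on the path, so $\|y-B\|\ge\Delta$.
- If $2\eta\le\Delta\le3\eta$, then $B\in[0,\Gamma(s-3)]$ with $s-3<j-2$. For $j=1$, the point $B=0$ lies on the path. For $j\ge2$, we have $B\in C_j$ and $\|y-B\|\ge0.45-3\eta$.

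**Step 3: the operator.** Let $A=5220$ and $K=9A$. By continuity there is $r_0>0$ with $r_0+4Kb(r_0)=R$. Put $g=\phi(r_0)$ and $h=Kb(r_0)=9Ag/\ell(g)$. Lemma B.1 gives
$$L(r_0)\ge e^{-4K}L(R),\qquad g\ge e^{-4K}\phi(R),\qquad h/R\ge e^{-4K}\vartheta. \tag{10}$$
Choose $C=2Ke^{4K}$ and $c<e^{-4K}/2$. Then $\varepsilon<g$. Also $\rho L(r_0)\ge2K$, which means $h\le\rho g/2$. Define
$$v(y,w)=\Big(P\Big(\frac{y/h-B(y/h)}\eta\Big),\,0\Big).$$
This field is $(A/h)$-Lipschitz. For every $z$ we have $\langle z-B(z),z\rangle\ge-\|z-B(z)\|$, because $\|B\|\le1$. Thus $\langle v,x-x_*\rangle\ge-h\|v\|$ for every $x_*=(0,w_*)$.

Lemma B.4 with $\tau=h$ now gives an admissible $F$ for each $\|w_*\|\le R$. It equals $gv$ wherever $\|v\|=1$ and $\|w-w_*\|\ge r_0+3h=R-h$.

**Step 4: the queries.** Let $T=4N$. Draw the $p_j$ independently and uniformly from the unit sphere. Independently, draw $w_*$ uniformly from the ball of radius $R$. Let $F_k=gv_k$, where $v_k$ is given by the same formulas for the shorter path $p_1,\dots,p_{4k}$. The surrogate query $q_k=(hy_k,w_k)$ then depends only on $p_1,\dots,p_{4k-4}$.

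Consider the event that (7) holds and that, for all $k\le N$,
$$|\langle y_k,p_i\rangle|\le\|y_k\|/10\quad(4k-3\le i\le T),\qquad \|w_k-w_*\|\ge R-h .$$
For a fixed unit vector $u$, the spherical cap bound gives $\Pr(|\langle u,p_i\rangle|>1/10)\le2e^{-d_1/200}$. The event therefore fails with probability at most
$$24N^2e^{-d_1/200}+N(1-h/R)^{d/2}.$$
By (10), this is less than $1/2$ when $N\le e^{c\vartheta d}/10$.

On the event, $\operatorname{dist}(y_k,S_j)\ge4\eta$ for all $j\ge4k-2$. Otherwise we would have $\|y_k\|\le1.2$ and $\langle y_k,p_{j-1}+p_j\rangle\ge0.9-0.3$, while the event bounds this inner product by $0.24$.

Hence only $a_1,\dots,a_{4k-3}$ can be nonzero at $y_k$, and $\Gamma$ is evaluated at an argument at most $4k-1$. So $v(q_k)=v_k(q_k)$, and (9) gives $\|v(q_k)\|=1$. Thus $F(q_k)=F_k(q_k)$ has norm $g>\varepsilon$, and Lemma B.5 applies. $\square$

### D.3 Proof of Theorem 4.4

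**Upper bound.** For $d\ge9$, a ball of radius $R\ge R_-$ can be covered by $Cd^{5/2}(R/R_-)^d$ balls of radius $R_-$ (Rogers, 1963). One of their centers is within $R_-$ of $x_*$, and $\rho L(R_-)=1/e<1/2$. Run (3) from each center with the budget of Corollary 3.2.

**Normalization.** For the lower bound, replace $F$ by $\rho L_1F(\cdot/L_1)$. This reduces the problem to
$$\rho=L_1=1,\qquad L_0=a:=e^{-\lambda},\qquad \varepsilon\le1 .$$

**The objective.** Put
$$\mu=4(1+\lambda),\quad M=8\mu^2,\quad t_1=\log(1+M/a),\quad t_2=t_1+3\pi,\quad t_3=t_2+\log(8\mu)+1 .$$
Since $\mu\ge4$ and $1\le t_1\le\lambda+\log(9\mu^2)$,
$$t_2\le M/4,\qquad t_3\le\lambda+\log(72\mu^3)+3\pi+1<R_+ .$$
Let $\chi(t)$ equal $0$ on $[0,t_1]$, $\frac12\big(1-\cos\frac{t-t_1}3\big)$ on $[t_1,t_2]$, and $1$ afterwards. Define the continuous function
$$q(t)=\begin{cases}a(e^t-1),&0\le t\le t_1,\\ M,&t_1\le t\le t_2,\\ Me^{t_2-t},&t_2\le t\le t_3-1,\\ \mu\max\{0,t_3-t\},&t\ge t_3-1.\end{cases}$$
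The minimizing player controls $y\in\mathbb R$ and the maximizing player controls $w\in\mathbb R^{d-1}$. With $t=\|w-w_*\|$, set
$$\mathcal L(y,w)=\Psi(y,t):=3a\cosh\frac y3-\int_0^tq(s)\,ds+\chi(t)\big(\mu y-3ae^{-y/3}\big).$$
The associated operator is locally Lipschitz, vanishes at $x_*=(0,w_*)$, and equals
$$F=\Big(F_y,\;F_t\,\frac{w-w_*}t\Big),\qquad F_y=\partial_y\Psi,\quad F_t=-\partial_t\Psi .$$
It satisfies
$$\langle F,x-x_*\rangle=yF_y+tF_t,\qquad \|DF\|\le\max\{\|\nabla^2\Psi\|,|F_t|/t\}.$$
For $t\ge t_1$, the term $|F_t|/t$ is at most $\|F\|$.

**Two inequalities.** Let $W=a\cosh(y/3)\ge\frac a2e^{|y|/3}$. From $e^z\ge1+z$ we get, for every $K>0$,
$$1+|y|/3\le W/K+\lambda+\log(2K).$$
Take $K=3$ and $K=6\mu$, and use $\lambda\le\mu/4$ and $\log(12\mu)\le\mu$. This gives
$$|y|\le W+\mu,\qquad \mu(1+|y|/3)\le(W+M)/6. \tag{11}$$
We now verify (2) and $\|DF\|\le a+\|F\|$ in three regions.

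**Region $t\le t_1$.** Here $F_y=a\sinh(y/3)$ and $F_t=q$, so $yF_y+tF_t\ge0$. We have
$$\nabla^2\Psi=\operatorname{diag}(W/3,\,-a-q),\qquad W\le a+|F_y|,\qquad a\le q/t\le a+q.$$
Both conditions follow. In this region $\mathcal L$ is strongly convex-strongly concave, and $F$ vanishes only at $x_*$.

**Region $t_1\le t\le t_2$.** Put $\tau=(t-t_1)/3\in[0,\pi]$, $U=\frac a2e^{y/3}$ and $V=\frac a2e^{-y/3}$. Up to a constant,
$$\Psi=3U+3V\cos\tau-Mt+\mu y\chi,$$
so
$$(F_y,F_t)=\big(U-V\cos\tau,\;M+V\sin\tau\big)+\mu\big(\chi,\,-\tfrac y6\sin\tau\big).$$
The first vector has squared norm at least
$$(U-V)^2+M^2=W^2+M^2-a^2\ge\tfrac49(W+M)^2.$$
By (11), the second has norm at most $(W+M)/6$. Hence
$$\|F\|\ge(W+M)/2 .$$
The Hessians of $3U$ and $3V\cos\tau$ have norms $U/3$ and $V/3$. The Hessian of $\mu y\chi$ has norm at most $\frac\mu6(1+|y|/3)$. Therefore
$$\|\nabla^2\Psi\|\le W/3+(W+M)/36\le\|F\|.$$
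Finally, (11) gives $|y|\le(W+M)/8$, and $t\le M/4$. So $\|x-x_*\|\le\|F\|$, and (2) follows from the Cauchy–Schwarz inequality.

**Region $t\ge t_2$.** Here $F_y=W+\mu\ge|y|$ and $F_t=q\ge0$, so $yF_y+tF_t\ge-\|F\|^2$. The Hessian is $\operatorname{diag}(\frac a3\sinh\frac y3,-q')$. Since $|q'|\le\max\{q,\mu\}$, its norm is at most $\|F\|$.

Thus $F$ satisfies Assumption 1.1 and (2), and $x_*$ is its only root. The function $\Psi(\cdot,0)$ is minimized at $0$ and $\Psi(0,\cdot)$ is nonincreasing, so $x_*$ is a global saddle point.

**The queries.** On the open set $\{\|w-w_*\|>t_3\}$,
$$\mathcal L=3a\sinh\frac y3+\mu y-\int_0^{t_3}q,\qquad \|F\|\ge\mu>\varepsilon.$$
This formula does not involve $w_*$, and we use it to answer all surrogate queries, including requests for values or higher derivatives.

Draw $w_*$ uniformly from the ball of radius $R$ in $\mathbb R^{d-1}$. Each surrogate query is independent of $w_*$, so it satisfies $\|w-w_*\|\le t_3$ with probability at most $(R_+/R)^{d-1}$. Lemma B.5, whose proof is unchanged for the richer oracle, applies to every $N\le\frac12(R/R_+)^{d-1}$. $\square$

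### D.4 Proof of Theorem 4.5

**Lower bound.** Put $g=3R/\rho$ and $h=40\Lambda(g)$. By Lemma B.1,
$$h\ge\frac{40g}{\ell(g)},\qquad \frac{2h}R\le\frac{240}{(1-\alpha)\kappa}.$$
If $2h>R$ the claim is trivial, so assume $2h\le R$.

Write $x=(y,w)\in\mathbb R\times\mathbb R^{d-1}$ and $x_*=(0,w_*)$ with $\|w_*\|\le R$. Let $\bar y$ be $y/h$ clipped to $[-1,1]$, and set
$$\sigma=\max\{1,|y|/R\},\qquad z=\frac{w/\sigma-w_*}h,\qquad \chi=\big[\max\{\|z\|,y/h\}-1\big]_0^1,$$
$$V=(1-\chi)(\bar y,z)+\chi\,(1,0),\qquad F=\begin{cases}\min\{\phi(r),g\}\,\mathbf n,&r\le h,\\ g\sigma V/\|V\|,&r\ge h.\end{cases}$$
At $r=h$ we have $\sigma=1$ and $V=\mathbf n$, so the two formulas agree. The region $r\le h$ is handled by (5).

For $r\ge h$ we have $\|(\bar y,z)\|\ge1$, so $\|V\|\ge1$ when $\chi=0$. When $\chi>0$ there are two possibilities. If $y>h$, the first coordinate of $V$ is $1$. Otherwise $\|z\|>1$, and $\|V\|\ge\max\{1-\chi,2\chi-1\}$. In all cases $\|V\|\ge1/3$.

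Where $\chi<1$, we have $\|z\|<2$ and $\|w\|\le2\sigma R$, so $\|Dz\|\le3/(\sigma h)$. Since $\sigma=1$ for $|y|\le2h$, we also have $\|D\bar y\|\le1/(\sigma h)$ and $\|D\chi\|\le3/(\sigma h)$. Together with $\|(1,0)-(\bar y,z)\|\le3$, these give $\|DV\|\le13/(\sigma h)$. Where $\chi=1$, the field $V$ is constant. Therefore
$$\|DF\|\le g/R+39g/h\le40g/h\le\ell(g)\le\ell(\|F\|).$$

To check (2), note that $\rho\|F\|=3\sigma R$. Where $\chi<1$,
$$\|x-x_*\|\le|y|+2\sigma h+(\sigma-1)R\le\rho\|F\|.$$
Where $\chi=1$, we have $F=(g\sigma,0)$ and $|y|\le\rho\|F\|$. In both cases (2) follows.

Draw $w_*$ uniformly from the ball of radius $R$, and use the surrogate $(g\sigma(y),0)$, whose norm exceeds $\varepsilon$. It differs from $F$ only where $\|w/\sigma(y)-w_*\|<2h$. For each surrogate query this has probability at most $(2h/R)^{d-1}$, and Lemma B.5 gives the lower bound.

**Upper bound.** Let $G(x)=x+2\rho F(x)$. Condition (2) is equivalent to
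$$\|G(x)-x_*\|\ge\|x-x_*\|. \tag{12}$$
We first show that $G(y)=z$ has a solution whenever $\|z-x_*\|\le R$.

By Lemma B.3, the homotopy $x+tF(x)$, $0\le t\le2\rho$, avoids $x_*$ on the sphere of radius $r_1$ around $x_*$. So $G$ has Brouwer degree $1$ at $x_*$ on the enclosed ball. By (12) and excision, the same holds on the ball of radius $2R$. By (12) again, the image of its boundary avoids the segment $[x_*,z]$. Hence the degree at $z$ is $1$, and a solution $y$ exists. It satisfies $\|y-x_*\|\le R$, so
$$\|F(y)\|=\|z-y\|/(2\rho)\le R/\rho .$$

The algorithm maintains a point $z$ with $\|z-x_*\|\le R$, starting from $x_0$. Put
$$J=\Big\lceil\log_2\frac{2R}{\rho\varepsilon}\Big\rceil,\qquad s_j=\frac{2^{-j}R}\rho,\qquad m_j=\frac{s_j}{16(\ell(s_j)+1/\rho)}.$$
In one round it queries, for each $0\le j\le J$, an $m_j$-net of the ball of radius $2\rho s_j$ around $z$. By the standard volume bound, each net needs at most $(1+4\rho s_j/m_j)^d\le(65(1+\kappa))^d$ points.

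Let $j\le J$ be the largest index with $\|F(y)\|\le s_j$. Then $y$ lies in the $j$th ball. By Proposition 2.1(3), a nearest net point $y'$ satisfies
$$\|F(y')-F(y)\|\le2\ell(s_j)m_j\le s_j/8.$$
If $j=J$, then $\|F(y')\|\le\varepsilon$. Otherwise $\|F(y')\|\ge3s_j/8$ and $\|G(y')-z\|\le(1+4\rho\ell(s_j))m_j\le\rho s_j/4$. Hence
$$\|G(y')-z\|\le\tfrac23\rho\|F(y')\|. \tag{13}$$

So a round either finds an $\varepsilon$-root or finds a point passing the checkable test (13). For any such point, (2) gives
$$\langle F(y'),z-x_*\rangle\ge\big(-\rho+2\rho-\tfrac23\rho\big)\|F(y')\|^2=\tfrac\rho3\|F(y')\|^2.$$
Replacing $z$ by $z-\frac\rho3F(y')$ therefore decreases $\|z-x_*\|^2$ by at least $\rho^2\varepsilon^2/9$. There are at most $1+9R^2/(\rho\varepsilon)^2\le10R^2/(\rho\varepsilon)^2$ rounds, each using $J+1\le3+\log_2\frac R{\rho\varepsilon}$ nets. $\square$
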